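# THE EXACT THRESHOLD FOR DENSE PRECISION MATRIX ESTIMATION WHEN NODEWISE REGRESSIONS INTERPOLATE

Claude

*Autonomous unpublished manuscript*

KEYWORDS: Interpolation, nodewise regression, residual variance, hidden factors, minimax rate.

## 1. INTRODUCTION

This paper asks whether residual variances can be recovered when every residual is zero. Caner, Capponi, Stojnic and Dinh (CCSD) build a dense precision matrix by regressing each of $p$ outcomes on the others, using $n$ observations. Each row needs a coefficient vector and a residual variance. When $p>n$, ridgeless regression fits perfectly, and CCSD substitute the raw second moment of the outcome for its residual variance. This works only if the other outcomes explain almost none of it.

We give an exact answer. Let $r$ bound the sum of squared partial correlations of each outcome with all the others. This is the unit-free form of the squared coefficient norm that CCSD control through their signal-to-noise ratio. For Gaussian data with no other restriction, the residual variances can be estimated to within a bounded factor **if and only if**
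$$r<\frac{n}{p-n}.$$
This holds for every finite pair $n<p$.

The estimator that reaches the threshold uses no residuals and no tuning parameter. We choose the units of the outcomes so that the coefficient of $k$ in the ridgeless regression of $j$ equals the coefficient of $j$ in the ridgeless regression of $k$. These units solve a convex program, and they estimate the residual standard deviations.

The threshold is abrupt. If $p/n\to\infty$, $\log p=o(n)$, and $r$ is any fixed fraction below the threshold, a principal components step makes all $p$ estimates consistent. At the threshold, every estimator can be wrong by an arbitrarily large factor. Below it, we also find the minimax rate for the rows of the precision matrix, which is $\sqrt{\log p/n}+\sqrt r$.

Our results differ from those of CCSD in three ways. First, we obtain necessary conditions as well as sufficient ones. Second, their conditions force all factor loadings to vanish (Section 6.2), whereas ours allow unbounded loadings and noise variances. Third, they need $K=o(n^{1/3})$ factors, as does the revision by Caner et al. (2026), whereas we allow a number of pervasive factors proportional to $n$.

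The closest impossibility result is Eldan (2015), who shows that entries of an unrestricted precision matrix cannot be approximated when $n<p/3$. We borrow his idea of a prior on degenerate covariance matrices. Our result covers every $n<p$ and identifies the restriction at which impossibility ends. Known positive results use sparsity (Ren et al., 2015), pervasive factors (Bai and Li, 2012; Fan et al., 2013), or a known or well-conditioned design covariance (Dicker, 2014; Kong and Valiant, 2018). Shen et al. (2023) derive an upward-biased variance estimator from a single interpolating regression.

Rescaling also has a history. Our convex program is that of Tyler (1987) and Forster (2002), applied to the columns of the data. Romanov et al. (2023) and Lau and Ramachandran (2025) analyze it for independent vectors, while our columns can be almost collinear. The nearest methods are those of Landa and Kluger (2023) and Landa et al. (2026), who read noise levels from, or equalize, the diagonal of a resolvent. They allow more general noise than we do, within a low-rank signal model. Kelner et al. (2024) compute a scaling for the lasso with $K$ latent factors, using at least order $K\log p$ observations. To our knowledge, neither the threshold nor the link to nodewise residual variances has appeared before.

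For notation, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $M^+$ is the Moore–Penrose inverse. Eigenvalues $\lambda_i(M)$ are in decreasing order. $M_S$ keeps the columns in $S$, and $M_{-j}$ drops column $j$ of a data matrix. Throughout,
$$d:=p-n,\qquad \kappa:=d/n,\qquad \epsilon:=\sqrt{\log p/n}.$$
The threshold condition is therefore $\kappa r<1$.

## 2. POSSIBLE EXAMPLES

The first example is the hidden factor model, which we treat in Section 6.2.

The second is a market of independent industries with unknown membership. Suppose each has at least $g\ge2$ assets with a common positive correlation. However close these correlations are to one, we can take $r=1/(g-1)$. The condition becomes $n>p/g$.

The third is a dense network with no factor structure, in which all partial correlations are at most $a$ in absolute value. Then we can take $r=(p-1)a^2$.

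## 3. MODEL

Let $Y$ be the $n\times p$ matrix of outcomes, with columns $y_j$. Its rows have covariance $\Sigma$ and precision matrix $\Theta:=\Sigma^{-1}$. Define
$$\tau_j^2:=1/\Theta_{jj},\qquad D:=\operatorname{diag}(\tau_j),\qquad R:=D\Theta D.$$
The matrix $R$ has unit diagonal, and $-R_{jk}$ is the partial correlation of outcomes $j$ and $k$. Our parameter space is
$$\mathcal C(r):=\Big\{\Theta\succ0:\ \max_j\sum_{k\ne j}R_{jk}^2\le r\Big\}.$$
We use the row loss of CCSD in unit-free form:
$$L(\tilde\Theta,\Theta):=\max_j\|e_j'D(\tilde\Theta-\Theta)D\|.$$

### 3.1. *Assumptions*

**ASSUMPTION 1:** *The rows of $Y$ are iid $N(0,\Sigma)$, $\Theta\in\mathcal C(r)$, and $1\le n<p$.*

Assumption 1 gives the nodewise regressions
$$y_j=Y_{-j}\alpha_j^*+\tau_jz_j,\qquad \alpha^*_{jk}=-R_{jk}\tau_j/\tau_k, \tag{1}$$
where $z_j\sim N(0,I_n)$ is independent of $Y_{-j}$. The threshold needs only this assumption. The next one is used for rates.

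**ASSUMPTION 2:** *For some $\delta\in(0,1)$, we have $p\ge(1+\delta)n$, $\kappa r\le1-\delta$, and $\log p\le c_\delta n$, where $c_\delta>0$ is sufficiently small.*

Constants $c,C>0$, including those implicit in $O(\cdot)$, depend only on $\delta$. Neither assumption bounds the condition number of $\Sigma$ or the ratios $\tau_j/\tau_k$.

## 4. THE BALANCED RIDGELESS ESTIMATOR

For $\psi\in(0,\infty)^p$, put $\Psi:=\operatorname{diag}(\psi)$ and
$$X:=Y\Psi^{-1/2},\quad G:=XX',\quad P:=X'G^{-1}X,\quad Q:=I_p-P.$$
The nodewise ridgeless coefficients in these units are $\hat\alpha_j:=X_{-j}^+x_j$. Call $\psi$ *balanced* if $\hat\alpha_{jk}=\hat\alpha_{kj}$ for all $j\ne k$.

For a $k\times p$ matrix $W$ of rank $k$, define
$$\Phi_W(t):=\log\det\big(W\operatorname{diag}(e^{t_j})W'\big)-\frac kp\sum_jt_j .$$
We say $W$ is in *general position* if any $k$ of its columns are linearly independent. This holds almost surely for $Y$.

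**LEMMA 1:** *Let $Y$ be in general position.*

*(i). For every $\psi$, $\hat\alpha_{jk}=-Q_{jk}/Q_{jj}$ and $\|\hat\alpha_j\|^2=P_{jj}/Q_{jj}$.*

*(ii). The following are equivalent: $\psi$ is balanced; $P_{jj}=n/p$ for all $j$; $-\log\psi$ minimizes the convex function $\Phi_Y$.*

*(iii). A balanced vector exists and is unique up to a scalar multiple. The version $\bar\psi(Y)$ whose entries have product one is continuous in $Y$ and depends only on its row space.*

The *balanced estimator* $\hat\psi$ is the balanced vector normalized by
$$\operatorname{tr}G^{-1}=1/\kappa. \tag{2}$$

**Remarks.** 1. By (1), the population coefficients are symmetric when the residual variances are equal. When $p\le n$, the least squares coefficients are almost surely symmetric exactly when the residual sums of squares are equal. Balancing extends this characterization past interpolation.

2. Multiplying $y_j$ by $a$ multiplies $\hat\psi_j$ by $a^2$ and changes nothing else. We may therefore choose units freely in the proofs.

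3. In balanced units, every interpolator has $\|\hat\alpha_j\|^2=n/(p-n)$. The threshold condition thus says that the standardized population coefficient vectors are shorter than the interpolators.

## 5. THE EXACT THRESHOLD

**THEOREM 1:** *Let Assumption 1 hold, with $n$, $p$ and $r$ fixed.*

*(i). If $r<n/(p-n)$, then*
$$\lim_{M\to\infty}\ \sup_{\Theta\in\mathcal C(r)}\mathbb P\Big(\max_j|\log(\hat\psi_j/\tau_j^2)|>M\Big)=0 .$$

*(ii). If $r\ge n/(p-n)$, then for every estimator $\tilde\Theta$ and every $a>0$,*
$$\sup_{\Theta\in\mathcal C(r)}\mathbb P\big(\|D\tilde\Theta D\|_F\le a\big)=1 .$$

**Remarks.** 1. The target $D\Theta D$ has unit diagonal. So in the worst case in (ii), every estimator is as uninformative as the zero matrix. Taking $\tilde\Theta$ diagonal shows that any positive estimate of $\tau_j^2$ can be too large by an arbitrary factor.

2. When $p/n$ is large, impossibility sets in even though every row of $R$ is within $\sqrt{n/(p-n)}$ of the corresponding row of the identity. Small regression coefficients alone do not make the precision matrix estimable.

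## 6. UNIFORM CONSISTENCY BELOW THE THRESHOLD

The factor in Theorem 1(i) may depend on $n$, $p$ and $r$. Under Assumption 2 we remove this dependence and identify what $\hat\psi$ estimates. For a generic row $y\sim N(0,\Sigma)$, consider the equations
$$\psi_j=\min_\alpha\Big\{\mathbb E(y_j-y_{-j}'\alpha)^2+\kappa\sum_{k\ne j}\psi_k\alpha_k^2\Big\},\qquad j=1,\dots,p. \tag{3}$$

**THEOREM 2:** *Under Assumptions 1–2, the system (3) has a unique positive solution $\psi^*$, and*
$$\tau_j^2\le\psi_j^*\le\frac{\tau_j^2}{1-\kappa r}. \tag{4}$$
*With probability at least $1-p^{-2}$, we have $\max_j|\hat\psi_j/\psi_j^*-1|\le C\epsilon$.*

**Remarks.** 1. Balanced interpolation acts like a self-consistent system of population ridge regressions. The bias bound (4) diverges exactly at the threshold.

2. The resulting precision matrix estimator is $(p/d)\hat\Psi^{-1/2}Q\hat\Psi^{-1/2}$. It is symmetric, positive semidefinite and tuning free. By Lemma 1 and Theorem 2, its loss is $O_p(\epsilon+\kappa r+\kappa^{-1/2})$.

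### 6.1. *Principal Components Correction*

When $p/n$ is large, most of the bias in (4) can be removed. Fix $\delta$. If $\kappa\le16/\delta^2$, set $\tilde\tau_j^2:=\hat\psi_j$. Otherwise, let $m:=\lceil\delta^2n/16\rceil$ and proceed as follows for each $j$.

1. Compute the balanced estimator from $Y_{-j}$ alone, and put $Y_{-j}$ in those units.
2. Regress $y_j$ on the first $n-m$ principal components of the rescaled matrix.
3. Let $\tilde\tau_j^2$ be the residual sum of squares divided by $m$.

Set $\tilde\Theta:=\operatorname{diag}(1/\tilde\tau_j^2)$.

**THEOREM 3:** *Let Assumptions 1–2 hold.*

*(i). With probability at least $1-p^{-2}$, for all $j$,*
$$1-C\epsilon\le\tilde\tau_j^2/\tau_j^2\le1+C\big(\epsilon+r\sqrt{p/n}\big),$$
*and $L(\tilde\Theta,\Theta)\le C(\epsilon+\sqrt r)$.*

*(ii). For every estimator $\check\Theta$,*
$$\sup_{\Theta\in\mathcal C(r)}\mathbb P\big(L(\check\Theta,\Theta)\ge c(\epsilon+\sqrt r)\big)\ge1/7 .$$

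**Remarks.** 1. Since $r\sqrt{p/n}\le C\sqrt{n/p}$, consistency holds up to any fixed fraction of the threshold when $p/n\to\infty$ and $\epsilon\to0$. If $p\ge n^2$, the diagonal is estimated at rate $\epsilon$, as if the regression errors were observed.

2. A diagonal matrix attains the minimax row rate on this dense class. The difficulty lies entirely in the residual variances.

3. We do not claim that the term $r\sqrt{p/n}$ is optimal for the diagonal alone. Our rates do not cover $p/n\to1$ or $\kappa r\to1$, and our upper bounds use Gaussianity.

### 6.2. *Hidden Factor Models*

Let $\Sigma=AA'+\Sigma_U$, where $\Sigma_U=\operatorname{diag}(\sigma_j^2)\succ0$. The $p\times K$ matrix $A$ has rows $a_j'$ and absorbs the factor covariance. Define the maximal leverage $h$ by
$$\tilde A:=\Sigma_U^{-1/2}A,\qquad H:=\tilde A(I_K+\tilde A'\tilde A)^{-1}\tilde A',\qquad h:=\max_jH_{jj}.$$
With $A_{-j}$ and $\Sigma_{U,-j}$ omitting outcome $j$, the signal-to-noise ratio of CCSD is $\bar\xi:=\min_j\lambda_K(A_{-j}'A_{-j})/\|\Sigma_{U,-j}\|$. Appendix B shows that
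$$\tau_j^2=\frac{\sigma_j^2}{1-H_{jj}},\qquad \Theta\in\mathcal C\Big(\frac h{1-h}\Big),\qquad \frac h{1-h}\le\max_j\frac{\|a_j\|^2}{\sigma_j^2(1+\bar\xi)}. \tag{5}$$

**COROLLARY 1:** *Let $n<p$, and consider all Gaussian factor models with $h\le\bar h$ and any number of factors.*

*(i). The $\sigma_j^2$ can be estimated to within a bounded factor, in the sense of Theorem 1(i), if and only if $n>p\bar h$.*

*(ii). If $p\ge(1+\delta)n$, $p\bar h\le(1-\delta)n$ and $\log p\le c_\delta n$, then with probability at least $1-p^{-2}$,*
$$\max_j|\tilde\tau_j^2/\sigma_j^2-1|\le C\big(\epsilon+\bar h\sqrt{p/n}\big),\qquad L(\tilde\Theta,\Theta)\le C\big(\epsilon+\sqrt{\bar h}\big).$$

**Remarks.** 1. With bounded loadings, noise variances bounded below, and $\bar\xi\asymp p$, we have $h\lesssim K/p$. Then $K$ may be unknown and as large as a small multiple of $n$. The two rates become $\epsilon+K/\sqrt{np}$ and $\epsilon+\sqrt{K/p}$.

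2. Corollary 6 of CCSD assumes $d_{2n}\sqrt{K/\bar\xi}\to0$, where $d_{2n}=\max_j\|A_{-j}a_j\|$. We have $\|A_{-j}a_j\|^2\ge\bar\xi\,\|\Sigma_{U,-j}\|\,\|a_j\|^2$, and their noise variances are bounded below. Their condition therefore forces $\max_j\|a_j\|\to0$.

## APPENDIX A: PROOFS

Lemma 1, Lemma B.1 and (5) are algebraic and are proved in Appendix B.

### Proof of Theorem 1

**(i).** Choose units in which all $\tau_j=1$, so that $\Theta=R$. Write $\hat\psi_{\max}:=\max_j\hat\psi_j$ and $\operatorname{osc}(t):=\max_jt_j-\min_jt_j$.

**Step 1.** We bound $\hat\psi_{\max}$ on both sides. At $\psi=\hat\psi$, let $G_{-j}:=G-x_jx_j'$. Then $G_{-j}\succeq(1-P_{jj})G=(d/p)G$, so (2) gives $\|G_{-j}^{-1}\|\le p/(d\kappa)$.

By Lemma 1, $y_j'G_{-j}^{-1}y_j=\hat\psi_j/\kappa$. Using (1) and $\|G_{-j}^{-1/2}X_{-j}\|=1$,
$$\sqrt{\hat\psi_j/\kappa}\le\sqrt{r\hat\psi_{\max}}+\sqrt{p/(d\kappa)}\,\|z_j\|.$$
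Maximizing over $j$ yields
$$(1-\sqrt{\kappa r})\sqrt{\hat\psi_{\max}}\le\sqrt{p/d}\,\max_j\|z_j\|.$$

For the other side, write $Y=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. Since $\operatorname{tr}R=p$, we have $\Sigma\succeq I/p$. So (2) gives $1/\kappa\le p\,\hat\psi_{\max}\operatorname{tr}(ZZ')^{-1}$. Hence $\log\hat\psi_{\max}$ is bounded in probability, uniformly in $R$.

**Step 2.** We pass to the null space. We have $\ker Y=R^{1/2}\ker Z$, and $\ker Z$ is a uniformly distributed $d$-dimensional subspace. Thus $\ker Y$ has the law of the row space of $Z^*R^{1/2}$, where $Z^*$ is a $d\times p$ standard Gaussian matrix.

If the rows of $W$ form a basis of $\ker Y$, then $Q$ projects onto the row space of $W\Psi^{1/2}$. At $\hat\psi$ we have $Q_{jj}=d/p$. By Lemma B.1(i), $\log\hat\psi$ minimizes $\Phi_W$.

**Step 3.** Suppose that $\operatorname{osc}(\log\hat\psi)$ is not uniformly bounded in probability. Then there are matrices $R_\ell$ in the class under which it exceeds $\ell$ with probability bounded away from zero. Along a subsequence, $R_\ell\to R_\infty\succeq0$. The limit has unit diagonal and satisfies the same row bound. For every nonempty $S$, Cauchy–Schwarz on the eigenvalues gives
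$$\operatorname{rank}R_{\infty,SS}\ge\frac{|S|^2}{\|R_{\infty,SS}\|_F^2}\ge\frac{|S|}{1+r}>\frac{d|S|}p .$$
The last inequality is the threshold condition.

Set $W_\ell:=Z^*R_\ell^{1/2}$, which converges to $W_\infty:=Z^*R_\infty^{1/2}$. Almost surely, $\operatorname{rank}(W_\infty)_S=\min(d,\operatorname{rank}R_{\infty,SS})$ for all $S$. So Lemma B.1(ii) applies to $W_\infty$.

Let $\mu$ be the smallest nonzero squared $d\times d$ minor of $W_\infty$. For large $\ell$, each nonzero squared minor of $W_\infty$ has a counterpart in $W_\ell$ of size at least $\mu/2$. By (B.1), any minimizer $t_\ell$ of $\Phi_{W_\ell}$ then satisfies
$$\log(\mu/2)+\operatorname{osc}(t_\ell)/p\le\Phi_{W_\ell}(t_\ell)\le\Phi_{W_\ell}(0).$$
The right side converges, so $\operatorname{osc}(t_\ell)$ is almost surely bounded. By Step 2, this contradicts the choice of $R_\ell$. Together with Step 1, this proves (i).

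**(ii).** Let $A$ ($p\times n$), $F$ ($n\times n$) and $Z$ ($n\times p$) be independent standard Gaussian matrices. Write $\bar\Psi:=\operatorname{diag}(\bar\psi)$. For $s>0$, use the prior
$$\Sigma_s:=AA'+s\,\bar\Psi(A').$$
The leverage matrix $H$ of this factor model is dominated by the projection onto the column space of $\bar\Psi(A')^{-1/2}A$. By Lemma 1, that projection has diagonal $n/p$. Hence $h\le n/p$, and (5) gives
$$\Sigma_s^{-1}\in\mathcal C(n/d),\qquad \tau_j^2\le s\,\bar\psi_j(A')\,p/d .$$
In particular, $D\to0$ almost surely as $s\to0$.

Put $V:=FA'$. It has the same row space as $A'$, so the data can be written as
$$Y_s=V+\sqrt s\,Z\,\bar\Psi(V)^{1/2}.$$
Let $\phi(\cdot;\Psi)$ be the density of $Z\Psi^{1/2}$. The matrix $V$ has density $f(v)=\mathbb E[|\det F|^{-p}\phi(F^{-1}v;I)]$, which is lower semicontinuous by Fatou's lemma. The density of $Y_s$ is
$$f_s(y)=\int f(y-\sqrt s\,u)\,\phi\big(u;\bar\Psi(y-\sqrt s\,u)\big)\,du .$$

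For $y$ in general position, continuity of $\bar\psi$ and Fatou's lemma give $\liminf_{s\to0}f_s(y)\ge f(y)$. Dominated convergence then gives $\int(f-f_s)_+\to0$. Thus $Y_s\to V$ in total variation, and $\tilde\Theta(Y_s)$ is bounded in probability. It follows that $D\tilde\Theta(Y_s)D\to0$ in probability. The supremum over the class is at least the prior average. **Q.E.D.**

### Tools for Theorems 2 and 3

Assumptions 1–2 hold from here on. They imply that $n$ and $d$ are large, that $\epsilon$ is small, and that $n/p\le1/\kappa\le Cn/p$.

An event holds *with high probability* (whp) if its failure probability can be made at most any fixed power of $1/p$ by adjusting the constants. Intersections of polynomially many such events also hold whp.

We use the following facts about standard Gaussian vectors and matrices (Vershynin, 2012, 2018).

- **(G1)** For $k\le l$, the singular values of a $k\times l$ matrix lie within $\sqrt k+s$ of $\sqrt l$, with probability at least $1-2e^{-s^2/2}$.
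- **(G2)** $|z'Mz-\operatorname{tr}M|\le C(\|M\|_F\sqrt s+\|M\|s)$, with probability at least $1-2e^{-s}$.
- **(G3)** A 1-Lipschitz function lies within $s$ of its mean, with probability at least $1-2e^{-s^2/2}$. The same holds for its median.
- **(G4)** For at most $p$ independent vectors $g_i\in\mathbb R^n$ and weights $0\le\lambda_i\le C$, whp $\|\sum_i\lambda_i(g_ig_i'-I_n)\|\le C\sqrt{np}$. This follows from (G2) and a $1/4$-net of the sphere.

Write $\Sigma_{-j}$ for the covariance of the outcomes other than $j$.

**LEMMA A.1:** *The system (3) has a unique positive solution, and it satisfies (4). In units where all $\psi_j^*=1$, we have $\delta\le\tau_j^2\le1$, $\kappa\|\alpha_j^*\|^2\le1/\delta$, and*
$$\tau_j^2+\kappa\,\alpha_j^{*\prime}\Sigma_{-j}(\Sigma_{-j}+\kappa I)^{-1}\alpha_j^*=1. \tag{A.1}$$
*In these units, $\Gamma=\Sigma$ and each $\Gamma=\Sigma_{-j}$ have the following properties.*

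*(a) At most $n-\lceil\delta^2n/4\rceil$ eigenvalues exceed $4/\delta$.*

*(b) At least $n+d/2$ eigenvalues are at least $\delta^2/8$.*

*(c) $n-1\le\operatorname{tr}\Gamma(\Gamma+\kappa I)^{-1}\le n$.*

**Proof. Step 1.** Let $\mathcal T(\psi)$ be the right side of (3). It is continuous and increasing, and $\mathcal T_j\ge\tau_j^2$. Taking $\alpha=\alpha_j^*$ shows that it maps the box (4) into itself. Iteration from $(\tau_j^2)_j$ therefore converges to a solution in that box.

For $s>1$, we have $\mathcal T(s\psi)<s\mathcal T(\psi)$ in every coordinate. If two solutions had $s:=\max_j\psi_j/\tilde\psi_j>1$, then $\psi\le\mathcal T(s\tilde\psi)<s\tilde\psi$, which is impossible. This proves uniqueness.

**Step 2.** The system (3) is equivariant under changes of units, so take $\psi^*=1$. The bounds on $\tau_j^2$ and $\alpha_j^*$ follow from (4) and (1). Evaluating the ridge minimum gives (A.1).

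Also, by (3),
$$1/[(\Sigma+\kappa I)^{-1}]_{jj}=\min_{x_j=1}x'(\Sigma+\kappa I)x=\kappa+1.$$
Hence $\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}=p/(\kappa+1)=n$.

**Step 3.** The eigenvalues of $R$ have mean one and variance at most $r$. Put $b:=1-\delta/2$, so that $\kappa r/(1-\delta/4)^2\le b$. By Cantelli's inequality, the number of eigenvalues below $\delta/4$ is at most
$$\frac{pb}{b+\kappa}=n\Big(1-\frac{\kappa(1-b)}{b+\kappa}\Big)\le n(1-\delta^2/4).$$
By Markov's inequality, at most $d/4$ eigenvalues exceed $4p/d$, and $4p/d\le8/\delta$.

Since $\Sigma=DR^{-1}D$, we have $\delta\lambda_i(R^{-1})\le\lambda_i(\Sigma)\le\lambda_i(R^{-1})$. This proves (a) and (b) for $\Sigma$, with $n+3d/4$ in (b). Interlacing gives (a)–(c) for $\Sigma_{-j}$. **Q.E.D.**

The next lemma is a deterministic equivalent of the kind in Dereziński et al. (2020) and Hastie et al. (2022). We prove it because we need it without a bound on $\|\Gamma\|$ or $p/n$.

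**LEMMA A.2:** *Let $X$ have $n$ iid $N(0,\Gamma)$ rows and at most $p$ columns, where $\Gamma$ satisfies (a)–(c). Put $G=XX'$ and $P=X^+X$, and fix a unit vector $v$. Then whp*
$$\|G^{-1}\|\le C/p,\qquad|\kappa\operatorname{tr}G^{-1}-1|\le C\epsilon,\qquad|v'Pv-v'\Gamma(\Gamma+\kappa I)^{-1}v|\le C\epsilon .$$

**Proof. Step 1.** Rotate so that $\Gamma=\operatorname{diag}(\lambda_i)$. Write $X=Z\Gamma^{1/2}$, where $Z$ has columns $g_i$, and set $G_i:=G-\lambda_ig_ig_i'$. By (b) and (G1), whp $\|G^{-1}\|\le\|G_i^{-1}\|\le C/p$ for all $i$.

The difference $G_i^{-1}-G^{-1}$ has rank one, so its trace is at most $C/p$. By (G2), whp $\operatorname{tr}G^{-1}$ and all $\zeta_i:=g_i'G_i^{-1}g_i$ lie in one interval of length $C\epsilon/\kappa$.

Now $P_{ii}=\lambda_i\zeta_i/(1+\lambda_i\zeta_i)$, and these sum to $n$. So the same interval contains the root $s_0$ of $\varphi(s)=n$, where $\varphi(s):=\sum_i\lambda_is/(1+\lambda_is)$ is increasing.

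By (a) and (b), at least $d/2$ eigenvalues lie in $[\delta^2/8,4/\delta]$. Hence $\varphi'\ge cp$ on $[0,2/\kappa]$, and (c) gives $|s_0-1/\kappa|\le C/p$. This proves the trace bound. It also gives $P_{ii}=\lambda_i/(\lambda_i+\kappa)+O(\epsilon)$ whp.

Changing the sign of a column of $Z$ shows that $\mathbb EP$ is diagonal. Since $0\le P_{ii}\le1$,
$$\|\mathbb EP-\Gamma(\Gamma+\kappa I)^{-1}\|\le C\epsilon .$$

**Step 2.** Let $J:=\{i:\lambda_i>4/\delta\}$ and $Q:=I-P$. For $x\in\ker X$,
$$Z_J(\Gamma^{1/2}x)_J=-Z_{J^c}(\Gamma^{1/2}x)_{J^c}.$$
By (a) and (G1), whp $Z_J'Z_J\succeq cnI$ and $\|Z\|\le C\sqrt p$. Thus whp $Z$ lies in the set $\mathcal G$ on which $\|X^+\|\le C/\sqrt p$ and $\|\Gamma^{1/2}Q\|\le C\sqrt{p/n}$.

For any $Z,\tilde Z\in\mathcal G$,
$$P-\tilde P=P\tilde Q-Q\tilde P,\qquad P\tilde Q=X^+(Z-\tilde Z)\Gamma^{1/2}\tilde Q,$$
and similarly for $\tilde PQ$. So $v'Pv$ is $C/\sqrt n$-Lipschitz on $\mathcal G$. Extend it to a $[0,1]$-valued function of all $Z$ with the same Lipschitz constant. The extension changes the mean by at most $\mathbb P(\mathcal G^c)$. Now apply (G3) and Step 1. **Q.E.D.**

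**LEMMA A.3:** *In units where $\psi^*=1$, let $\hat\alpha_j:=Y_{-j}^+y_j$. Whp the following hold for all $j$.*

*(i). $|\kappa\|\hat\alpha_j\|^2-1|\le C\epsilon$.*

*(ii). $\sum_{k\in S}\hat\alpha_{jk}^2\ge c\|\hat\alpha_j\|^2$ for every $S\not\ni j$ with $|S|\ge p/3$.*

**Proof. (i).** Put $G:=YY'$, $G_{-j}:=Y_{-j}Y_{-j}'$, $M_j:=Y_{-j}^+$ and $P_{-j}:=M_jY_{-j}$. By (1),
$$\hat\alpha_j=P_{-j}\alpha_j^*+\tau_jM_jz_j, \tag{A.2}$$
and hence
$$\kappa\|\hat\alpha_j\|^2=\kappa\alpha_j^{*\prime}P_{-j}\alpha_j^*+2\kappa\tau_j\alpha_j^{*\prime}M_jz_j+\kappa\tau_j^2z_j'G_{-j}^{-1}z_j .$$
Apply Lemma A.2 to $Y_{-j}$. Given $Y_{-j}$, the middle term is centered Gaussian with variance at most $C\kappa/p\le C/n$. By (G2), the last term is $\tau_j^2+O(\epsilon)$. By (A.1), the first is $1-\tau_j^2+O(\epsilon)$.

**(ii). Step 1.** We show that most rows of $M_j$ are not small. Given $Y_{-k}$, the vector $G_{-k}^{-1}y_k$ is Gaussian with covariance $\tau_k^2G_{-k}^{-2}$. Whp this covariance has norm at most $C/p^2$, and its trace is at least $\delta(\operatorname{tr}G_{-k}^{-1})^2/n\ge cn/p^2$.

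Shifting a centered Gaussian vector cannot increase the probability of a centered ball (Anderson, 1955). So (G2) and part (i) give, whp for all $k$,
$$\|G^{-1}y_k\|=\frac{\|G_{-k}^{-1}y_k\|}{1+\|\hat\alpha_k\|^2}\ge\frac{c\sqrt n}p .$$

For $k\neq j$, these vectors are the rows of $Y_{-j}'G^{-1}$. The matrix $M_j-Y_{-j}'G^{-1}$ has rank one and norm at most $\|M_j\|+\|Y^+\|\le C/\sqrt p$. Its squared Frobenius norm is therefore at most $C/p$. Hence whp all but $Cp/n\le p/10$ rows of $M_j$ have norm at least $c\sqrt n/p$.

**Step 2.** This last event and the event $\|M_j\|\le C/\sqrt p$ depend only on $Y_{-j}$. Condition on a value of $Y_{-j}$ for which both hold. By (A.2), all but $p/10$ coordinates of $\hat\alpha_j$ are Gaussian with standard deviation at least $\sigma_0:=c\sqrt n/p$.

Each of these has absolute value below $\sigma_0/20$ with probability at most $1/20$. By Markov's inequality, at most $p/10$ of them do so with probability at least $1/2$. On that event, every $S$ with $|S|\ge p/3$ contains at least $p/10$ coordinates of size at least $\sigma_0/20$.

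It follows that $\min_{|S|\ge p/3}\|(\hat\alpha_j)_S\|$ has median at least $c\sqrt{n/p}$. It is a $C/\sqrt p$-Lipschitz function of $z_j$. By (G3), it exceeds half of that lower bound with probability at least $1-2e^{-cn}$. Combining this with (i) gives (ii). **Q.E.D.**

### Proof of Theorem 2

Lemma A.1 gives the claims about $\psi^*$. Work in units where $\psi^*=1$, write $u:=\hat\psi$, and keep $\hat\alpha_j$ as in Lemma A.3. We use a maximum principle, in the spirit of the extreme-weight argument of Couillet et al. (2015).

**Step 1.** Since $u$ is balanced, Lemma 1 gives
$$\min\Big\{\sum_{k\ne j}u_k\alpha_k^2:\ Y_{-j}\alpha=y_j\Big\}=u_j/\kappa .$$
The vector $\hat\alpha_j$ is feasible, so $u_j/\kappa\le\sum_k\hat\alpha_{jk}^2u_k$.

Every feasible $\alpha$ has $\alpha'\hat\alpha_j=\|\hat\alpha_j\|^2$. Applying Cauchy–Schwarz at the minimizer gives
$$\|\hat\alpha_j\|^4\le(u_j/\kappa)\sum_k\hat\alpha_{jk}^2/u_k .$$
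Put $\pi_{jk}:=\hat\alpha_{jk}^2/\|\hat\alpha_j\|^2$. By Lemma A.3(i), both $w=u$ and $w=1/u$ satisfy
$$w_j\le(1+C\epsilon)\sum_{k\ne j}\pi_{jk}w_k\qquad\text{for all }j. \tag{A.3}$$

**Step 2.** Let $\bar u$ be a median of the $u_j$, and let $\bar w$ be $\bar u$ or $1/\bar u$, respectively. At least $p/2-1\ge p/3$ indices $k\ne j$ have $w_k\le\bar w$. By Lemma A.3(ii), they carry weight at least $c$. At the largest coordinate, (A.3) gives
$$w_{\max}\le(1+C\epsilon)\{w_{\max}-c(w_{\max}-\bar w)\}.$$
Hence $w_{\max}\le(1+C\epsilon)\bar w$. Using both choices of $w$, we get $u_{\max}/u_{\min}\le1+C\epsilon$.

**Step 3.** The normalization (2) implies
$$u_{\min}\operatorname{tr}(YY')^{-1}\le1/\kappa\le u_{\max}\operatorname{tr}(YY')^{-1}.$$
Lemma A.2 gives $\kappa\operatorname{tr}(YY')^{-1}=1+O(\epsilon)$. Therefore whp $u_j=1+O(\epsilon)$ for every $j$. **Q.E.D.**

### Proof of Theorem 3

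**(i).** If $\kappa\le16/\delta^2$, the bounds on $\tilde\tau_j^2$ follow from Theorem 2. Suppose then that $\kappa>16/\delta^2$, so that $\sqrt r\le\delta/4$. Choose units with all $\tau_k=1$, and fix $j$.

**Step 1.** The precision matrix of $Y_{-j}$ has entries $R_{kl}-R_{kj}R_{jl}$. Its diagonal is at least $1-r$, and its off-diagonal rows have norm at most $\sqrt r+r$. It therefore lies in $\mathcal C(r/(1-\sqrt r)^2)$. So $Y_{-j}$ satisfies Assumption 2 with $\delta/2$ in place of $\delta$.

Let $\psi^\circ$ solve (3) for $Y_{-j}$. By (4), $\psi_k^\circ\le C$. Put $X:=Y_{-j}(\Psi^\circ)^{-1/2}$ and $G:=XX'$. Then $Y_{-j}\alpha_j^*=\beta Xv$, where $v$ is a deterministic unit vector and $\beta^2\le Cr$.

Let $\hat G$ be the Gram matrix of $Y_{-j}$ in its estimated balanced units. By the proof of Theorem 2, whp
$$(1-C\epsilon)G\preceq\hat G\preceq(1+C\epsilon)G .$$
Let $\Pi$ project onto the last $m$ eigenvectors of $\hat G$. Then $\tilde\tau_j^2=\|\Pi y_j\|^2/m$, and $\Pi$ is independent of $z_j$.

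**Step 2.** Let $\lambda_i$ be the eigenvalues of the row covariance of $X$. Put $k:=n-m$ and $T:=\sum_{i>k}\lambda_i$. Lemma A.1(a), with $\delta/2$, gives $\lambda_{k+1}\le C$, and so $T\le Cp$. By Weyl's inequality and (G4), whp
$$\lambda_{k+1}(G)\le T+C\sqrt{np}.$$

Define $G_v:=X(I-vv')X'$. The nonzero eigenvalues $\mu_i$ of the row covariance of $X(I-vv')$ satisfy $\lambda_{i+1}\le\mu_i\le\lambda_i$. Discarding the first $k$ and applying (G4), whp
$$\lambda_n(G_v)\ge T-\lambda_{k+1}-C\sqrt{np}.$$

For every unit vector $w$ in the range of $\Pi$, the leading term $T$ now cancels:
$$(w'Xv)^2=w'Gw-w'G_vw\le(1+C\epsilon)\lambda_{k+1}(G)-\lambda_n(G_v)\le C(\sqrt{np}+\epsilon p).$$
Since $rp/n\le C$, it follows that
$$\Delta:=\|\Pi Y_{-j}\alpha_j^*\|^2/m\le C\big(r\sqrt{p/n}+\epsilon\big).$$

**Step 3.** Condition on $Y_{-j}$ and expand the square in $\|\Pi y_j\|^2$. By (G2) and the Gaussian tail bound, whp
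$$\tilde\tau_j^2=1+\Delta+O(\epsilon)+O(\epsilon\sqrt\Delta).$$
Since $\Delta\le C$, a union bound over $j$ gives both bounds on $\tilde\tau_j^2$.

For either range of $\kappa$, we have $L(\tilde\Theta,\Theta)\le\max_j|\tau_j^2/\tilde\tau_j^2-1|+\sqrt r$. The row bound follows because $r\sqrt{p/n}\le C\sqrt r$.

**(ii).** It suffices to treat the two terms separately.

**Step 1.** Consider the $p$ matrices $I+\epsilon e_je_j'\in\mathcal C(0)$. The Kullback–Leibler divergence of each sample law from the law under $I$ is at most $n\epsilon^2/4=(\log p)/4$. If $L<\epsilon/3$, the largest diagonal entry of $\check\Theta$ identifies $j$. By Fano's inequality, this fails with probability at least $1/2$ for some $j$.

**Step 2.** Let $r_0:=\min(r,1/32)$, which is at least $cr$, and let $a^2:=r_0/(p-1)$. For $s\in\{0\}\times\{\pm1\}^{p-1}$, put
$$\Theta_s:=I+a(e_1s'+se_1').$$
These matrices lie in $\mathcal C(r)$, have unit diagonal, and satisfy $\|\Theta_s^{-1}\|\le2$.

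If $s$ and $\tilde s$ differ in one sign, the divergence between their sample laws is at most $2n\|\Theta_s-\Theta_{\tilde s}\|_F^2=16na^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Under the uniform prior, each sign read from the first row of $\check\Theta$ is thus wrong with probability at least $1/4$.

So with probability at least $1/7$, at least $(p-1)/8$ signs are wrong. On that event, $L^2\ge r_0/8$. **Q.E.D.**

### Proof of Corollary 1

If $\bar h<n/p$, take $r=\bar h/(1-\bar h)$. Then $r\le\bar hp/d$, so $\kappa r\le p\bar h/n$. Also, (5) gives $1\le\tau_j^2/\sigma_j^2\le1+r$. Theorems 1(i) and 3(i) now give the positive statements. The prior in the proof of Theorem 1(ii) consists of factor models with $h\le n/p$, which gives necessity. **Q.E.D.**

## APPENDIX B

The following facts are classical in the theory of radial isotropic position (Barthe, 1998; Forster, 2002). We prove them in the form used above.

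**LEMMA B.1:** *Let $W$ be a $k\times p$ matrix of rank $k$, with $1\le k<p$.*

*(i). $\Phi_W$ is convex. Its $j$th partial derivative is the $j$th diagonal entry of the projection onto the row space of $W\operatorname{diag}(e^{t_j/2})$, minus $k/p$.*

*(ii). Suppose that $\operatorname{rank}W_S>k|S|/p$ whenever $0<|S|<p$. Then for every $t$ there is a set $J$ of $k$ linearly independent columns with*
$$\sum_{j\in J}t_j-\frac kp\sum_jt_j\ge\frac{\operatorname{osc}(t)}p .$$

*(iii). If $W$ is in general position, $\Phi_W$ has a unique minimizer with $\sum_jt_j=0$, and it is continuous in $W$.*

**Proof. (i).** The derivative follows by differentiating the log determinant. The Cauchy–Binet formula gives
$$\Phi_W(t)=\log\sum_{|J|=k}\det(W_J)^2\exp\Big(\sum_{j\in J}t_j-\frac kp\sum_jt_j\Big). \tag{B.1}$$
This function is convex, and it is unchanged when a constant is added to $t$.

**(ii).** Order the columns so that $t_1\ge\dots\ge t_p$. Let $\varrho_i$ be the rank of the first $i$ columns, and let $J$ contain the indices at which this rank increases. Summation by parts gives
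$$\sum_{j\in J}t_j-\frac kp\sum_jt_j=\sum_{i<p}(t_i-t_{i+1})(\varrho_i-ik/p).$$
Each factor $\varrho_i-ik/p$ is a positive integer multiple of $1/p$.

**(iii).** General position implies the hypothesis of (ii), so (B.1) attains its minimum. The Hessian is the covariance matrix of the indicator vector of a random $k$-subset that gives every such subset positive probability. Its null space consists of the constant vectors. Uniqueness follows, and the implicit function theorem gives continuity. **Q.E.D.**

### Proof of Lemma 1

**(i).** The vector with entry $1$ at $j$ and $-\hat\alpha_j$ elsewhere is the shortest element of $\ker X$ whose $j$th entry is one. It therefore equals $Qe_j/Q_{jj}$, which has squared norm $1/Q_{jj}$.

**(ii).** If $Q$ has constant diagonal, the coefficients are symmetric by (i). Conversely, symmetry gives $Q_{jk}=0$ whenever $Q_{jj}\ne Q_{kk}$. A nonconstant diagonal would then make $P$ block diagonal for some proper partition $(S,S^c)$. General position would give
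$$n=\operatorname{rank}P=\min(|S|,n)+\min(p-|S|,n)>n,$$
a contradiction. Since $\operatorname{tr}P=n$, the constant value of $P_{jj}$ is $n/p$. The last equivalence is Lemma B.1(i).

**(iii).** Apply Lemma B.1(iii), and note that $P$ depends on $Y$ only through its row space. **Q.E.D.**

### Proof of (5)

The Woodbury formula gives $\Theta=\Sigma_U^{-1/2}(I-H)\Sigma_U^{-1/2}$, which proves the first claim.

Since $H^2\preceq H$, we have $\sum_{k\ne j}H_{jk}^2\le H_{jj}(1-H_{jj})$. Hence
$$\sum_{k\ne j}R_{jk}^2=\sum_{k\ne j}\frac{H_{jk}^2}{(1-H_{jj})(1-H_{kk})}\le\frac h{1-h}.$$

Finally, the Sherman–Morrison formula gives
$$\frac{H_{jj}}{1-H_{jj}}=\sigma_j^{-2}a_j'\big(I_K+A_{-j}'\Sigma_{U,-j}^{-1}A_{-j}\big)^{-1}a_j,$$
and the matrix being inverted dominates $(1+\bar\xi)I_K$. **Q.E.D.**

## REFERENCES

ANDERSON, T. W. (1955): "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proceedings of the AMS*, 6.

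BAI, J. AND K. LI (2012): "Statistical analysis of factor models of high dimension," *Annals of Statistics*, 40.

BARTHE, F. (1998): "On a reverse form of the Brascamp–Lieb inequality," *Inventiones Mathematicae*, 134.

CANER, M., A. CAPPONI, M. DANIELE, AND M. STOJNIC (2026): "A non-asymptotic class of dense precision matrix estimators: Complexity, signal, and double descent," arXiv:2507.04663.

CANER, M., A. CAPPONI, M. STOJNIC, AND H. DINH: "General linear class of high dimensional estimators for precision matrix estimation," manuscript.

COUILLET, R., F. PASCAL, AND J. W. SILVERSTEIN (2015): "The random matrix regime of Maronna's M-estimator with elliptically distributed samples," arXiv:1311.7034.

DEREZIŃSKI, M., F. LIANG, Z. LIAO, AND M. MAHONEY (2020): "Precise expressions for random projections: Low-rank approximation and randomized Newton," *NeurIPS*.

DICKER, L. (2014): "Variance estimation in high-dimensional linear models," *Biometrika*, 101.

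ELDAN, R. (2015): "An efficiency upper bound for inverse covariance estimation," arXiv:1112.0669.

FAN, J., Y. LIAO, AND M. MINCHEVA (2013): "Large covariance estimation by thresholding principal orthogonal complements," *JRSS B*, 75.

FORSTER, J. (2002): "A linear lower bound on the unbounded error probabilistic communication complexity," *Journal of Computer and System Sciences*, 65.

HASTIE, T., A. MONTANARI, S. ROSSET, AND R. J. TIBSHIRANI (2022): "Surprises in high-dimensional ridgeless least squares interpolation," *Annals of Statistics*, 50.

KELNER, J., F. KOEHLER, R. MEKA, AND D. ROHATGI (2024): "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

KONG, W. AND G. VALIANT (2018): "Estimating learnability in the sublinear data regime," *NeurIPS*.

LANDA, B. AND Y. KLUGER (2023): "The Dyson equalizer: Adaptive noise stabilization for low-rank signal detection and recovery," arXiv:2306.11263.

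LANDA, B., F. STRINO, F. PARISI, R. LI, AND Y. KLUGER (2026): "Blind noise equalization for large data matrices under general variance profiles," arXiv:2611.08784.

LAU, L. C. AND A. RAMACHANDRAN (2025): "Optimal bounds for Tyler's M-estimator for elliptical distributions," arXiv:2510.13751.

REN, Z., T. SUN, C.-H. ZHANG, AND H. H. ZHOU (2015): "Asymptotic normality and optimalities in estimation of large Gaussian graphical models," *Annals of Statistics*, 43.

ROMANOV, E., G. KUR, AND B. NADLER (2023): "Tyler's and Maronna's M-estimators: Non-asymptotic concentration results," arXiv:2206.10167.

SHEN, D., D. SONG, P. DING, AND J. S. SEKHON (2023): "Benign overfitting beyond prediction: The ordinary least squares interpolator," arXiv:2309.15769.

TYLER, D. E. (1987): "A distribution-free M-estimator of multivariate scatter," *Annals of Statistics*, 15.

VERSHYNIN, R. (2012): "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*, Cambridge University Press.

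VERSHYNIN, R. (2018): *High-Dimensional Probability*, Cambridge University Press.
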